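# SUPERRESOLUTION RATES AND THE SICIAK EXTREMAL FUNCTION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A probability measure carried by a compact subset $E$ of the $m$-dimensional torus is observed through its Fourier coefficients in $n\Omega$ ($\Omega$ a symmetric convex body), exactly or with an error $e^{-sn}$. We evaluate how far from it another probability measure fitting the data can be, in terms of a Siciak extremal function $V$ of $E$. For every $E$, coefficients of frequency about $n\xi$ are determined with exponentially small error if $\xi$ is interior to a closed convex set computed from $V$, and the worst-case error stays away from zero if $\xi$ is outside this set. For regular $E$ and $\xi\notin\Omega$, the exact error exponent (an upper limit) is given by a mountain pass of $V(z)-\langle\xi,\operatorname{Im}z\rangle$. If $E$ is Hölder regular and the imaginary width $w(t)$ of $\{V\le t\}$ is doubling, the worst-case Prokhorov radius has exact order $w(\log n/n)$.

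## 1. Introduction.

Let $U:=\mathbb R^m/(2\pi\mathbb Z)^m$ and let $\sigma$ belong to $\mathbb P(E)$, the set of probability measures on a nonempty compact set $E\subset U$. One may think of the electron density of a crystal, $E$ being the part of the cell occupied by the molecule. Put $e_k(z):=e^{-i\langle k,z\rangle}$ and $\hat\sigma(k):=\int e_k\,d\sigma$ for $k\in\mathbb Z^m$. An instrument records $\hat\sigma(k)$ for $k\in n\Omega$, where $\Omega\subset\mathbb R^m$ is a convex body symmetric about $0$. The observer does not know $E$. At noise level $\epsilon$, the possible reconstructions form the set

$$\mathcal S_n(\sigma,\epsilon):=\Big\{\mu\in\mathbb P(U):\sum_{k\in n\Omega}|\hat\mu(k)-\hat\sigma(k)|^2\le\epsilon^2\Big\}.$$

Superresolution means that positivity makes this set smaller than the aperture suggests.

Doukhan and Gamboa [14], extending [1], found the order $\epsilon^{1/3}$ for its Prokhorov radius when the moments are fixed and $\sigma$ is a nondegenerate determined atomic measure. Much of the later theory also concerns finitely many atoms ([3], [7], [10], [13], [20]). For general measures, [8] and [19] give Wasserstein bounds of the Rayleigh order $1/n$; see also [15]. Sharp extrapolation rates for classes of analytic functions of one variable are obtained in [2] and [12]. We know of no sharp rates for general supports in several variables, and our purpose is to supply them.

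Write $\epsilon=e^{-sn}$ with $0<s\le\infty$, exact data corresponding to $s=\infty$. The Prokhorov distance $\pi(\mu,\sigma)$ is the infimum of the $\delta>0$ such that $\mu(\Gamma)\le\sigma(\Gamma^\delta)+\delta$ for all closed $\Gamma$, where $\Gamma^\delta$ is the open $\delta$-neighborhood of $\Gamma$. We study the errors

$$\Delta_n(\sigma,k):=\sup_{\mu\in\mathcal S_n(\sigma,\epsilon)}|\hat\mu(k)-\hat\sigma(k)|,\qquad \Delta_n(E,k):=\sup_{\sigma\in\mathbb P(E)}\Delta_n(\sigma,k),$$

$$\pi_n:=\sup_{\sigma\in\mathbb P(E)}\ \sup_{\mu\in\mathcal S_n(\sigma,\epsilon)}\pi(\mu,\sigma).$$

In [14], rates come from the real sublevel sets of one nonnegative polynomial. Here they come from the *complex* sublevel sets of an envelope of polynomials. Let $\mathcal T_d$, for real $d>0$, be the span of the $e_k$ with $k\in d\Omega$. Denote by $\|\cdot\|_K$ the supremum norm on $K$. For $z=x+iy$ in $X:=\mathbb C^m/(2\pi\mathbb Z)^m$, set

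$$N_d(p):=\max\big(\|p\|_E,\ e^{-sd}\|p\|_U\big),$$

$$V(z):=\sup\Big\{\tfrac1d\log|p(z)|:\ d>0,\ p\in\mathcal T_d,\ N_d(p)\le1\Big\}.$$

This is Siciak's extremal function [21], adapted to the aperture and to the noise. Let $H_t:=\{V\le t\}$ and $w(t):=\max_{H_t}|y|$. In the following three results $s$ is fixed, and "$k/n\to\xi$" includes $n\to\infty$.

1) *The recoverable frequencies.* Put

$$\|\xi\|_E:=\inf_{t>0}\ \frac1t\max_{z\in H_t}|\langle\xi,y\rangle| .$$

This turns out to be a seminorm. For every compact $E$, as $k/n\to\xi$, the error $\Delta_n(E,k)$ is exponentially small if $\|\xi\|_E<1$ and stays away from $0$ if $\|\xi\|_E>1$ (Corollary 4.3). The second assertion persists when $E$ is disclosed to the observer. Thus positivity alone gives the same cutoff, in every direction, as knowledge of the support.

2) *The exact exponent.* Put $F_\xi(z):=V(z)-\langle\xi,y\rangle$ and

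$$M(\xi):=\inf\big\{t>0:\ \{F_\xi<t\}\text{ has an unbounded component which meets }U\big\}.$$

If $E$ is regular (Section 2.1) and $\xi\notin\Omega$, then

$$\limsup_{k/n\to\xi}\frac1n\log\Delta_n(E,k)=-M(\xi).\tag{1}$$

The same formula holds for each Bernstein–Markov measure on $E$ individually (Corollary 4.3).

3) *The Prokhorov radius.* Let $\rho:=\inf_{t>0}w(t)/t$. For every compact $E$, the lower and upper limits of $n\pi_n/\log n$ are comparable to $\rho$, with constants depending only on $m$ (Corollary 4.4). If $E$ is Hölder regular and $w$ is doubling, then

$$\pi_n\asymp w\Big(\frac{\log n}{n}\Big)\tag{2}$$

(Corollary 4.5). This covers fractal supports for which $\pi_n$ is a high power of $1/n$.

Several tools are borrowed. The concentration inequality of Section 2.2 follows the idea of [14, Lemma 2.1]. Constructing approximants by Hörmander's estimate [16], and proving converses by a telescoping series, are the methods of Bernstein–Walsh theory; see [6]. Lemma 3.4 is a quantitative relative of the flatness argument of Curto and Fialkow [9]. Lower bounds for the Green function, called Łojasiewicz–Siciak inequalities, were linked to Jackson's inequality in the plane in [4].

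Section 2 contains the concentration and approximation lemmas. Upper bounds are proved in Section 3. Section 4 gives the matching lower bounds and some examples.

## 2. Concentration on sublevel sets.

### 2.1. *Notations and assumptions*

Let $h(y):=\max_{\xi\in\Omega}\langle\xi,y\rangle$, also viewed as a function on $X$, and fix $r>0$ with $h(y)\ge r|y|$. For $p\in\mathcal T_d$, let $\|p\|_2\le\|p\|_U$ be the Euclidean norm of its coefficients. We use the classical bounds

$$|p(z)|\le e^{d\,h(y)}\|p\|_U,\qquad \|p\|_U\le Cd^{m/2}\|p\|_2\quad(\text{the second for }d\ge1).\tag{3}$$

By the Cauchy–Schwarz inequality,

$$\Big|\int p\,d(\mu-\sigma)\Big|\le\epsilon\|p\|_U\qquad\big(p\in\mathcal T_n,\ \mu\in\mathcal S_n(\sigma,\epsilon)\big).\tag{4}$$

When $s=\infty$, we read $e^{-sd}=0$, and all upper bounds involving $s$ or $1/\epsilon$ are to be omitted.

The function $V$ is lower semicontinuous, vanishes on $E$ and satisfies $V(\bar z)=V(z)$. Testing with the $e_k$ and using (3), we get $h\le V\le s+h$. So $H_t$ is compact and $w(t)\le t/r$. By definition, wherever $V$ is finite,

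$$|p(z)|\le N_d(p)\,e^{dV(z)}\qquad(p\in\mathcal T_d).\tag{5}$$

Let $\omega(\tau)$ be the supremum of $V$ over $\{z\in X:\operatorname{dist}(z,E)\le\tau\}$, computed for $s=\infty$. We call $E$ *regular* if $\omega(\tau)\to0$ as $\tau\to0$. We call it *Hölder regular*, with constants $A\ge1$ and $0<a\le1$, if $\omega(\tau)\le A\tau^a$ for $\tau\le1$. These are the usual notions of pluripotential theory [18]. Closures of Lipschitz domains have both properties.

LEMMA 2.1. *If $E$ is regular then, for any $s$, the function $V$ is finite and plurisubharmonic, $V-h$ is bounded, and $|V(z+\zeta)-V(z)|\le\omega(|\zeta|)$.*

PROOF OF LEMMA 2.1. We have $h(\operatorname{Im}\zeta)\le\omega(|\zeta|)$, because $h\le V$. So $N_d(p)\le1$ implies $N_d(p(\cdot+\zeta))\le e^{d\omega(|\zeta|)}$, and $V(z+\zeta)\le V(z)+\omega(|\zeta|)$. Hence $V$ is finite and continuous. It is plurisubharmonic as a continuous supremum of such functions. Finally $V\le\max_UV+h$ by (3). ∎

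A measure $\sigma\in\mathbb P(E)$ is *Bernstein–Markov* if $\|p\|_E\le e^{o(n)}\int|p|\,d\sigma$ uniformly for $p\in\mathcal T_n$; see [5]. Such measures always exist. Indeed, let $\sigma_n$ be uniform on interpolation points of maximal determinant for $\mathcal T_n|_E$. The Lagrange basis is bounded by $1$ on $E$, so $\sum_n\sigma_n/(n(n+1))$ has the property. If $E$ is regular, Cauchy's estimates show that it suffices for balls of small radius $\tau$ centered on $E$ to have mass at least a fixed power of $\tau$.

### 2.2. *A superconcentration inequality*

A *weight* is a continuous plurisubharmonic function $u$ on $X$ such that $h\le u\le V$ and $u-h$ is bounded.

LEMMA 2.2. *Let $g$ be continuous on a compact set $K\subset X$, with $g<V$. There is a Lipschitz weight $u$ with $u>g$ on $K$.*

PROOF OF LEMMA 2.2. By compactness, finitely many $p_j\in\mathcal T_{d_j}$ with $N_{d_j}(p_j)\le1$ satisfy $\max_jd_j^{-1}\log|p_j|>g$ on $K$. Let $u$ be the maximum of these functions and of $h$. It is Lipschitz because $|\nabla p_j|\le Ce^{d_jh}$, while $p_j$ contributes only where $|p_j|\ge e^{d_jh}$. ∎

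LEMMA 2.3. *Fix $s$ and a weight $u$. Uniformly for $\sigma\in\mathbb P(E)$ and $\mu\in\mathcal S_n(\sigma,\epsilon)$,*

$$\int e^{nu}\,d\mu\le e^{o(n)}.$$

PROOF OF LEMMA 2.3. Given $\eta>0$, choose the $p_j$ as above for $K=U$ and $g=u-\eta$. Let $l_j:=\lfloor n/(2d_j)\rfloor$. On $U$, the function $|p_j|^{2l_j}$ is an element of $\mathcal T_n$, bounded by $1$ on $E$ and by $e^{sn}$ on $U$. By (4), its $\mu$-integral is at most $2$. Since $u$ is bounded on $U$, we have there $e^{n(u-\eta)}\le C\sum_j|p_j|^{2l_j}$, with $C$ independent of $n$. ∎

### 2.3. *Weighted approximation*

We need two known facts.

(i) Let $\varphi$ be smooth on the Stein manifold $X$, with Levi matrix at least $c(z)I$, where $c$ is positive and continuous. If $g$ is a smooth, compactly supported, $\bar\partial$-closed $(0,1)$-form, then $\bar\partial v=g$ has a smooth solution with $\int|v|^2e^{-\varphi}\le C_m\int c^{-1}|g|^2e^{-\varphi}$. This is Hörmander's estimate [16]; apply [11, Ch. VIII, Theorem 6.1] to $dz_1\wedge\dots\wedge dz_m\wedge g$ with the flat metric.

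(ii) If $v$ is smooth near the closed ball $B$ of center $z$ and radius $\tau$, then $|v(z)|\le C_m\big(\tau^{-m}\|v\|_{L^2(B)}+\tau\sup_B|\bar\partial v|\big)$; see [17, Lemma 15.1.8].

LEMMA 2.4. *Let $u$ be a weight, $d>0$ and $0<\tau\le1$. Assume that $d\,|u(z+\zeta)-u(z)|\le1$ whenever $|\zeta|\le\tau$. Let $f$ be holomorphic on $X$ and $\chi\in C_c^\infty(X)$. There exists $P\in\mathcal T_{d+1}$ such that, on $X$,*

$$|P-\chi f|\le C\tau^{-m}J\,e^{(d+1)u},\qquad J:=\max_X\big(|f|\,|\bar\partial\chi|\,e^{-du}\big),$$

*where $C$ depends only on $\Omega$.*

PROOF OF LEMMA 2.4. Mollifying $2du$ at scale $\tau$ gives a smooth plurisubharmonic $\varphi_0$ with $|\varphi_0-2du|\le2$. Put $\psi:=r(1+|y|^2)^{1/2}$. The Levi matrix of $\varphi:=\varphi_0+\psi$ is at least $\frac r4(1+|y|^2)^{-3/2}I$. By (i), the equation $\bar\partial v=f\bar\partial\chi$ has a solution with

$$\int|v|^2e^{-\varphi}\le CJ^2\int(1+|y|^2)^{3/2}e^{-\psi}\le C'J^2.$$

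By (ii), $|v|\le C\tau^{-m}Je^{du+\psi/2}$, and $\psi/2\le r+u$. The function $P:=\chi f-v$ is holomorphic and is $O(e^{(d+1)h})$. Its coefficient on $e_k$ is therefore $O(e^{(d+1)h(y)-\langle k,y\rangle})$ for all $y$, and vanishes unless $k\in(d+1)\Omega$. ∎

## 3. Upper bounds for the errors.

### 3.1. *Fourier coefficients*

In this subsection $s$ is fixed.

LEMMA 3.1. *Let $t>0$ and $\chi\in C_c^\infty(X)$ with $0\le\chi\le1$. Let $K$ be the union of the support of $\nabla\chi$ and the closure of $\{x\in U:\chi(x)\ne1\}$. If $F_\xi>t$ on $K$, then*

$$\limsup_{k/n\to\xi}\frac1n\log\Delta_n(E,k)\le-\min(t,s).$$

PROOF OF LEMMA 3.1. Lemma 2.2 gives a Lipschitz weight $u$ with $u>t+\langle\xi,y\rangle$ on $K$. Apply Lemma 2.4 with $f=e_k$, $d=n-1$ and $\tau$ of order $1/n$. As $K$ is compact, $J\le e^{-nt+o(n)}$. On $U$ we also have $1-\chi\le e^{n(u-t)}$. So there is $P\in\mathcal T_n$ with

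$$|P-e_k|\le e^{n(u-t)+o(n)}\quad\text{on }U.\tag{6}$$

By Lemma 2.3, $\int|P-e_k|\,d(\mu+\sigma)\le e^{-nt+o(n)}$. Since $u\le s$ on $U$, inequality (4) gives $|\int P\,d(\mu-\sigma)|\le\epsilon+e^{-nt+o(n)}$. ∎

THEOREM 3.2. *a) For every compact $E$, if $\|\xi\|_E<1$ then $\limsup_{k/n\to\xi}\frac1n\log\Delta_n(E,k)<0$.*

*b) If $E$ is regular and $\xi\notin\Omega$, then $M(\xi)<s$ and this upper limit is at most $-M(\xi)$.*

PROOF OF THEOREM 3.2. a) There are $0<t<t_0$ such that $|\langle\xi,y\rangle|<t_0-t$ on $H_{t_0}$. Choose $\chi$ equal to $1$ near $H_{t_0}\cup U$, with compact support in $\{|\langle\xi,y\rangle|<t_0-t\}$. On the support of $\nabla\chi$ we have $V>t_0$, hence $F_\xi>t$. Lemma 3.1 applies.

b) Take $x_0\in E$ and $y_0$ with $\langle\xi,y_0\rangle>h(y_0)$. On the ray $x_0+i\lambda y_0$, $\lambda\ge0$, the function $F_\xi$ is continuous, starts at $0$, stays below $s$ and tends to $-\infty$. Its maximum there is less than $s$, so $M(\xi)<s$.

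We may assume $M(\xi)>0$. Let $0<t<t'<M(\xi)$. The compact set $U\cap H_t$ is covered by finitely many components of $\{F_\xi<t'\}$ which meet $U$. Their union $O$ is bounded. Since $F_\xi=t'$ on $\partial O$, the set $O\cap\{F_\xi\le t\}$ is compact. Choose $\chi$ equal to $1$ near this set and supported in $O$. Apply Lemma 3.1 and let $t\uparrow M(\xi)$. ∎

REMARK. Let $\|\xi\|_E<1$, and take $\lambda\ge1$ with $\xi$ interior to $\lambda\Omega$. Applying (5) to $P$ and to $P-e_k$, with $P$ as in (6), gives $\langle\xi,y\rangle\le\max(V,\lambda V-t)$. Hence $|\langle\xi,y\rangle|\le V$ on $H_{t/\lambda}$. By homogeneity, the infimum defining $\|\xi\|_E$ is a limit as $t\to0$. So $\|\cdot\|_E$ is a seminorm, and $\rho$ is its maximum on the unit sphere. Its unit ball contains $\Omega$, because $V\ge h$.

### 3.2. *The Prokhorov radius*

DEFINITION 3.3. Given $n$ and $\epsilon$, let $\Lambda\ge2$ and $\eta:=(n\Lambda)^{-m-2}$. The bandwidth $\Lambda$ is *attained* if $\epsilon\le\eta$ and if, for every $f$ in the span of $\{e_k:|k|\le\Lambda\}$ with $\|f\|_U\le1$, there is $P\in\mathcal T_{n/3}$ such that

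$$|P-f|\le\eta\,e^{nV/3}\quad\text{on }U\cup H_{\log n/n}.\tag{7}$$

LEMMA 3.4. *If $\Lambda$ is attained and $n\ge6/r$, then $\pi_n\le C_m\Lambda^{-1}\log\Lambda$.*

PROOF OF LEMMA 3.4. Let $\sigma\in\mathbb P(E)$ and $\mu\in\mathcal S_n(\sigma,\epsilon)$. Let $P_k$ correspond to $f=e_k$, with $P_0=1$. For neighboring lattice points $k,k'$ of norm at most $\Lambda$, put

$$D:=P_{k'}-e_{k'-k}P_k=(P_{k'}-e_{k'})-e_{k'-k}(P_k-e_k).$$

The first expression shows that $D\in\mathcal T_{n/2}$. The second shows that $|D|\le2\eta$ on $E$ and $|D|\le2\eta e^{sn/3}$ on $U$. By (4), $\int|D|^2d\mu\le8\eta^2$. Therefore

$$\|P_{k'}-e_{k'}\|_{L^2(\mu)}\le\|P_k-e_k\|_{L^2(\mu)}+3\eta.$$

Summing along a shortest lattice path from $0$ gives $\|P_k-e_k\|_{L^2(\mu)}\le3\sqrt m\,\Lambda\eta$. With (4) for $P_k$, we obtain $|\hat\mu(k)-\hat\sigma(k)|\le C\Lambda\eta$ for $|k|\le\Lambda$.

Let $g$ be the image on $U$ of the centered Gaussian law with covariance $\gamma^2I$, where $\gamma^2:=4(m+1)\Lambda^{-2}\log\Lambda$. The total variation of $(\mu-\sigma)*g$ is at most

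$$\sum_ke^{-\gamma^2|k|^2/2}|\hat\mu(k)-\hat\sigma(k)|\le C\Lambda^{m+1}\eta+2\Lambda^{-m-1}\sum_ke^{-\gamma^2|k|^2/4}\le\frac C\Lambda .$$

Convolution with $g$ moves all the mass, except a fraction $1/\Lambda$, by at most $C\Lambda^{-1}\log\Lambda$. The triangle inequality for $\pi$ ends the proof. ∎

THEOREM 3.5. *a) Let $E$ be any compact set, let $s$ be fixed and let $\rho'>\rho$. Then $\Lambda=n/(15\rho')$ is attained for all large $n$.*

*b) Let $E$ be Hölder regular. There are $B$ and $n_0$, depending only on $\Omega,A,a$, such that $\Lambda=\log n/w(B\log n/n)$ is attained whenever $n\ge n_0$ and $\epsilon\le n^{-B}$. Moreover $\Lambda\le n^B$.*

PROOF OF THEOREM 3.5. We use Lemma 2.4 with $d=n/3-1\ge n/4$. For a number $w_1>0$ specified below, take $\chi=1$ on $\{|y|\le2w_1\}$ and $\chi=0$ on $\{|y|\ge3w_1\}$, with $|\nabla\chi|\le C/w_1$. The functions $f$ of Definition 3.3 satisfy $|f|\le e^{\Lambda|y|}$.

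a) Choose $t_0$ with $w(t_0)\le\rho't_0=:w_1$. On the support of $\nabla\chi$ we have $V>t_0$, so some Lipschitz weight $u$ exceeds $t_0$ there. With $\tau$ of order $1/n$,

$$C\tau^{-m}J\le C'n^me^{nt_0/5-nt_0/4}.$$

For large $n$, both this number and $\epsilon$ are less than $\eta$, and $\chi=1$ on $U\cup H_{\log n/n}$.

b) By Lemma 2.1 we may take $u=V$ and $\tau=(An)^{-1/a}$. Let $w_1:=w(B\log n/n)$. Points within distance $\tau$ of $E$ lie in $H_{1/n}$, so

$$w_1\ge w(1/n)\ge\tau.\tag{8}$$

Thus $rn/B\le\Lambda\le n/\tau$ and $\eta\ge(\tau/n^2)^{m+2}$, a bound independent of $B$. On the support of $\nabla\chi$ we have $|f|\le n^3$ and $V>B\log n/n$. Hence $C\tau^{-m}J\le C'\tau^{-m-1}n^{3-B/4}$. It remains to choose $B$ large, and then $n_0$ large. ∎

## 4. Lower bounds and exact rates.

THEOREM 4.1. *Fix $s$.*

*a) For every compact $E$, if $\|\xi\|_E>1$ then $\liminf_{k/n\to\xi}\Delta_n(E,k)>0$. This remains true if $\mu$ is required to lie in $\mathbb P(E)$.*

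*b) If $E$ is regular, $\sigma$ is Bernstein–Markov on $E$ and $\xi\notin\Omega$, then*

$$\limsup_{k/n\to\xi}\frac1n\log\Delta_n(\sigma,k)\ge-M(\xi).$$

THEOREM 4.2. *Let $E$ be any compact set.*

*a) If $n\ge n_0(\Omega)$ and $\epsilon\le n^{-m}$, then $w(1/n)\le C_m(\pi_n+\epsilon)$.*

*b) Let $\theta>0$, $n\ge n_0(\Omega,\theta)$ and $w_0:=w\big(\log n/(100n)\big)$. If a bandwidth $\Lambda$ with $\Lambda w_0\ge\theta\log n$ is attained, then $\pi_n\ge c\,w_0$, where $c>0$ depends only on $m$ and $\theta$.*

Before proving them, we combine these theorems with those of Section 3. Theorems 3.2 and 4.1 and the existence of Bernstein–Markov measures give:

COROLLARY 4.3. *Fix $s$ and let $k/n\to\xi$. For every compact $E$, the error $\Delta_n(E,k)$ decays exponentially if $\|\xi\|_E<1$ and stays away from $0$ if $\|\xi\|_E>1$. If $E$ is regular and $\xi\notin\Omega$, then (1) holds. It then also holds with $\Delta_n(\sigma,k)$ in place of $\Delta_n(E,k)$, for each Bernstein–Markov measure $\sigma$ on $E$.*

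COROLLARY 4.4. *For every compact $E$ and fixed $s$,*

$$c_m\,\rho\le\liminf_{n\to\infty}\frac{n\pi_n}{\log n}\le\limsup_{n\to\infty}\frac{n\pi_n}{\log n}\le C_m\,\rho ,$$

*with $c_m>0$. In particular, $\pi_n=o(\log n/n)$ if and only if $\|\cdot\|_E$ vanishes identically.*

COROLLARY 4.5. *Let $E$ be Hölder regular. There are $B,C,n_0$, depending only on $\Omega,A,a$, such that for $n\ge n_0$ and $0\le\epsilon\le n^{-B}$,*

$$C^{-1}w(1/n)\le\pi_n\le C\,w(B\log n/n),$$

*where $w$ is computed with $s=n^{-1}\log(1/\epsilon)$. If moreover $w(2t)\le R\,w(t)$ for $0<t\le1$, then (2) holds, with $n_0$ and the constants depending also on $R$.*

PROOF OF COROLLARIES 4.4 AND 4.5. The upper bounds follow from Lemma 3.4 and Theorem 3.5. For the lower bound of Corollary 4.4 we may assume $\rho>0$. Then $\Lambda=n/(30\rho)$ is attained and $w_0\ge\rho\log n/(100n)$, so Theorem 4.2 b) applies with $\theta=1/3000$. The first lower bound of Corollary 4.5 follows from Theorem 4.2 a) and (8), $B$ being large. Under the doubling condition, $w_0$, $w(\log n/n)$ and $w(B\log n/n)$ are comparable, and Theorem 4.2 b) applies to the bandwidth of Theorem 3.5 b). ∎

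The proofs of both theorems start by converting a small error into a polynomial.

LEMMA 4.6. *Let $K$ be $U$ or $E$, and let $\mathcal C$ be $\mathbb P(E)$ or a singleton in $\mathbb P(E)$. Let $\varphi_1,\varphi_2:U\to[-1,1]$ be respectively upper and lower semicontinuous. Assume that*

$$\int\varphi_1\,d\mu-\int\varphi_2\,d\sigma<\alpha\qquad\text{for all }\sigma\in\mathcal C,\ \mu\in\mathbb P(K)\cap\mathcal S_n(\sigma,\epsilon).$$

*Then there are $p\in\mathcal T_n$, real on $U$, and $\beta\ge0$ such that $p\ge\varphi_1$ on $K$, $\|p\|_U\le1+Cn^{m/2}\beta$, and*

$$\int(p-\varphi_2)\,d\sigma+\epsilon\beta\le\alpha\qquad\text{for all }\sigma\in\mathcal C.$$

PROOF OF LEMMA 4.6. For real $p_0\in\mathcal T_n$ with zero constant term, consider

$$\int(\varphi_1-p_0)\,d\mu+\int(p_0-\varphi_2)\,d\sigma+\epsilon\|p_0\|_2 .$$

This is convex and continuous in $p_0$. It is affine and upper semicontinuous on the compact convex set $\mathbb P(K)\times\mathcal C$. Its infimum over $p_0$ is $\int\varphi_1d\mu-\int\varphi_2d\sigma$ if $\mu\in\mathcal S_n(\sigma,\epsilon)$, and $-\infty$ otherwise. By the minimax theorem [22], some $p_0$ makes it at most $\alpha$ for all $(\mu,\sigma)$. Take $p:=p_0+\max_K(\varphi_1-p_0)$ and $\beta:=\|p_0\|_2$, and use (3). ∎

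PROOF OF THEOREM 4.1. a) Suppose that the error, with $\mu$ restricted to $\mathbb P(E)$, tends to $0$ along a sequence with $k/n\to\xi$. Apply Lemma 4.6 with $K=E$ and $\mathcal C=\mathbb P(E)$, taking for $\varphi_1=\varphi_2$ the real and then the imaginary part of $e_k$. We obtain $P\in\mathcal T_n$ with $\|P-e_k\|_E\to0$ and $\epsilon\|P\|_U\le Cn^{m/2}$.

Fix $1<\lambda<\|\xi\|_E$, and $\lambda'\ge\lambda$ such that $k\in\lambda'n\Omega$ along the sequence. Then $N_{\lambda n}(P)\le2$ eventually, and $N_{\lambda'n}(P-e_k)\to0$. Given $L>0$, choose $z\in H_{L/n}$ with $\langle\xi,y\rangle\ge\|\xi\|_EL/n$. Since $|y|\le L/(rn)$, inequality (5) gives

$$e^{\|\xi\|_EL-o(1)}\le|e_k(z)|\le2e^{\lambda L}+o(1)\,e^{\lambda'L}.$$

Letting $n\to\infty$ and then taking $L$ large, we reach a contradiction.

b) Fix $t>M(\xi)$ and $\lambda>1$ with $t':=\lambda t<s$, which Theorem 3.2 allows. Choose $k_n\in\mathbb Z^m$ with $k_n-n\lambda\xi$ bounded. It suffices to show that

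$$\Delta_n(\sigma,k_n)<e^{-t'n}\tag{9}$$

cannot hold for all large $n$, for we may then let $t\downarrow M(\xi)$ and $\lambda\downarrow1$.

Assume that it does. Apply Lemma 4.6 with $K=U$ and $\mathcal C=\{\sigma\}$ to the four functions $\operatorname{Re}e_{k_n}$, $-\operatorname{Re}e_{k_n}$, $\operatorname{Im}e_{k_n}$, $-\operatorname{Im}e_{k_n}$. This gives majorants $p_1,\dots,p_4$. Put $P_n:=p_1+ip_3$ and $Q_n:=p_1+p_2+p_3+p_4$. Then

$$|P_n-e_{k_n}|\le Q_n\ \text{ on }U,\qquad\int Q_n\,d\sigma\le4e^{-t'n},\qquad\epsilon\|Q_n\|_U\le Cn^{m/2}e^{-t'n}.$$

The Bernstein–Markov property gives $N_n(Q_n)\le e^{-t'n+o(n)}$. So, by (5),

$$|P_n-e_{k_n}|\le e^{n(V-t')+o(n)}\quad\text{on }U.\tag{10}$$

Recall that $V=0$ on $E$ and $V\le s$ on $U$. It follows from (10) that $N_n(P_n)\le2$ for large $n$. It also follows that

$$D_n:=P_{n+1}-e_{k_{n+1}-k_n}P_n\in\mathcal T_{n+C}$$

satisfies $N_{n+C}(D_n)\le e^{-t'n+o(n)}$.

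Set $W_n:=P_n/e_{k_n}$, so that $W_{n+1}-W_n=D_n/e_{k_{n+1}}$. By (5), locally uniformly on $X$,

$$|W_n|\le e^{nF_{\lambda\xi}+o(n)},\qquad|W_{n+1}-W_n|\le e^{n(F_{\lambda\xi}-t')+o(n)}.$$

Let $G$ be an unbounded component of the open set $\{F_\xi<t\}$ which meets $U$. We have

$$F_{\lambda\xi}=\lambda F_\xi-(\lambda-1)V.$$

Hence $F_{\lambda\xi}<t'$ on $G$, and $W_n$ converges on $G$ to a holomorphic function $W$. Since $V\ge r|y|$, we have $F_{\lambda\xi}<0$ at all distant points of $G$. So $W$ vanishes on a nonempty open subset of $G$, and therefore on $G$. But $V<t'$ on $G\cap U$, where (10) gives $W=1$. This is a contradiction. ∎

For the Prokhorov radius we need polynomials which are large at a prescribed complex point and are concentrated, on $E$, in a thin slab.

LEMMA 4.7. *Let $n\ge n_0(\Omega)$, $\epsilon\le n^{-m}$ and $\pi_n<\delta\le\frac12$. For each $z\in X$ and each index $j$, there are $q\in\mathcal T_{4n}$ and $x_*\in\mathbb R$ such that*

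$$|q(z)|\ge\tfrac1{16},\qquad\|q\|_E\le4,\qquad\|q\|_U\le\epsilon^{-8},$$

*and $|q(x)|\le8\delta$ at every $x\in E$ with $|e^{ix_j}-e^{ix_*}|>3\delta$.*

PROOF OF LEMMA 4.7. Write $|x_j|$ for the distance from $x_j$ to $2\pi\mathbb Z$. Let $\Gamma_l:=\{x\in U:|x_j|\le l\delta\}$ for $-1\le l\le I:=\lceil\pi/\delta\rceil$. Apply Lemma 4.6 with $K=E$, $\mathcal C=\mathbb P(E)$, $\alpha=2\delta$, and the indicators of $\Gamma_l$ and $\Gamma_l^\delta$. We get $p_l\in\mathcal T_n$ with

$$\mathbf 1_{\Gamma_l}\le p_l\le\mathbf 1_{\Gamma_l^\delta}+2\delta\quad\text{on }E.$$

Here $\epsilon\beta\le2$, so $|p_l|$ and $|1-p_l|$ are at most $\epsilon^{-2}$ on $U$ when $n\ge n_0$. We may take $p_{-1}=0$ and $p_I=1$.

Let $l$ be the first index with $|p_l(z)|\ge\frac12$, and put $q':=p_l(1-p_{l-1})$. Then $|q'(z)|\ge\frac14$. On $E$ we have $|q'|\le2$, and $|q'|\le4\delta$ outside the set $\{(l-1)\delta<|x_j|<(l+1)\delta\}$. On this exceptional set $\cos x_j$ varies by at most $2\delta$.

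The same construction with $x_j-\pi/2$ gives $q''$, with an exceptional set on which $\sin x_j$ varies by at most $2\delta$. On the intersection of the two sets, $e^{ix_j}$ varies by at most $3\delta$. Take $q:=q'q''$. ∎

PROOF OF THEOREM 4.2. a) For $n\ge1/r$ we have $w(1/n)\le1$, so we may assume $\pi_n<\delta\le\frac12$. Choose $z\in H_{1/n}$ and $j$ with $|y_j|\ge w(1/n)/\sqrt m$. Take $q$ from Lemma 4.7 and put $\ell(\zeta):=e^{i\zeta_j}-e^{ix_*}$. Then $|\ell(z)|\ge|y_j|/2$, $q\ell\in\mathcal T_{10n}$, and $N_{10n}(q\ell)\le16\delta+2\epsilon^2$. By (5),

$$|y_j|/32\le e^{10}(16\delta+2\epsilon^2).$$

Let $\delta\downarrow\pi_n$.

b) Choose $z$ with $V(z)\le\log n/(100n)$ and $j$ with $v:=|y_j|\ge w_0/\sqrt m$. Note that $0<v\le\log n/(100rn)\le1$ for large $n$. Put

$$\kappa:=\max\big(36,\ e^{2\sqrt m/\theta}\big),\qquad\delta:=v/\kappa,$$

and suppose that $\pi_n<\delta$. Since $\epsilon\le\eta\le n^{-m}$, Lemma 4.7 provides $q$ and $x_*$. Define

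$$f(\zeta):=\sin^l\big(\nu(\zeta_j-x_*)\big),\qquad\nu:=\lceil1/v\rceil,\qquad l:=\lfloor\log n/\log\kappa\rfloor .$$

The frequencies of $f$ have norm at most $\nu l\le\theta\log n/w_0\le\Lambda$. Also $\|f\|_U\le1$ and $|f(z)|\ge(\sinh1)^l\ge1$. At real points with $|e^{ix_j}-e^{ix_*}|\le3\delta$,

$$|f|\le(3\nu\delta)^l\le(6/\kappa)^l\le\kappa^{-l/2}\le(\kappa/n)^{1/2}.$$

Let $P$ satisfy (7). For large $n$ we have $|P(z)|\ge\frac12$ and

$$\|qP\|_E\le4(\kappa/n)^{1/2}+8\delta+4\eta,\qquad\|qP\|_U\le2\epsilon^{-9}.$$

So $N_{10n}(qP)\le Cn^{-1/2}$, with $C$ depending only on $\Omega$ and $\theta$. Now (5) gives

$$\tfrac1{32}\le|q(z)P(z)|\le Cn^{-1/2}\,n^{1/10},$$

which is false for large $n$. Hence $\pi_n\ge w_0/(\kappa\sqrt m)$. ∎

EXAMPLES. Take $s=\infty$, $\Omega=\{\sum_j|\xi_j|\le1\}$ and $E=\{x:(\cos x_1,\dots,\cos x_m)\in K\}$, with $K\subset[-1,1]^m$ compact. Then

$$V(z)=L_K(\cos z_1,\dots,\cos z_m),$$

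where $L_K$ is the classical Siciak function. Indeed, a polynomial of degree $d$ in the cosines lies in $\mathcal T_d$. Conversely, let $p\in\mathcal T_d$ with $\|p\|_E\le1$. The $l$-th elementary symmetric function of the $2^m$ functions $p(\pm z_1,\dots,\pm z_m)$ is a polynomial of degree at most $ld$ in the cosines, bounded on $K$ in terms of $m$. So $|p|\le C_me^{dL_K}$, and passing to powers of $p$ removes the constant.

1) Let $m=1$, $E=[-\phi,\phi]$ with $0<\phi<\pi$, and $b:=\sin(\phi/2)$. On each horizontal line, $V$ is smallest at $x=0$. We find $\|\xi\|_E=b|\xi|$ and, for $\xi>1$,

$$M(\xi)=\max_{y\ge0}\Big(2\operatorname{arcsinh}\frac{\sinh(y/2)}{b}-\xi y\Big).$$

As $\xi\downarrow1$, the error $e^{-nM(\xi)}$ becomes $b^{2n}$, the classical rate of the squared one-step prediction error on an arc.

2) Let $E=\{\sum_j\cos^2x_j\le b^2\}$ with $0<b<1$. Lundin's formula (see [18]) gives

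$$V(z)=\tfrac12\operatorname{arccosh}\Big(b^{-2}\sum_j|\cos z_j|^2+\Big|b^{-2}\sum_j\cos^2z_j-1\Big|\Big).$$

So (1) reduces the error exponent of this nonproduct set to a mountain pass of an elementary function.

3) Let $\mathcal J\subset(-c,c)$ be the Julia set of $T(\zeta)=\zeta^2-c$, where $c>2$, and let $K=(\mathcal J/c)^m$. The Green function $g$ of this Cantor set satisfies $g\circ T=2g$, and $L_K(\zeta)=\max_jg(c\zeta_j)$. Koebe's distortion theorem shows that $E$ is Hölder regular and that $w(2^{-l})\asymp1/\min_{\mathcal J}|(T^l)'|$, where $T^l$ is the $l$-th iterate. In particular $w$ is doubling, and

$$\pi_n\asymp\frac1{\min_{\mathcal J}|(T^l)'|},\qquad l=\Big\lfloor\log_2\frac n{\log n}\Big\rfloor .$$

For large $c$, this decays faster than any prescribed power of $1/n$.

REMARKS. 1) Some regularity is needed in Corollary 4.5. For exact data on the circle, an infinite compact polar set has $w\equiv0$, although $\pi_n>0$ for every $n$.

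2) The Prokhorov bounds concern the worst measure on $E$; a particular measure may be recovered faster. We have not treated the boundary case $\|\xi\|_E=1$ of the cutoff, nor shown that the upper limit in (1) is a limit.
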